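# BANDIT LEARNING WITH THE $\ell_p$-ELUDER DIMENSION: HETEROSCEDASTIC NOISE AND THE EXACT POWER OF THE LOG-COVERING NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stochastic bandits whose mean reward lies in a known class of bounded functions and whose noise variance changes over time. The best known eluder-dimension bounds for this model have leading term $\sqrt{d_2HJ}$, where $d_2$ is the eluder dimension, $H$ the log-covering number and $J$ the total variance. We show that the power of $H$ drops when the eluder dimension is measured in $\ell_p$. For every $p\ge2$, and with no tail assumption beyond finite variance, we obtain regret
$$\widetilde O\Big(\sqrt{d_p\,H^{\kappa(p)}J}+d_p+H\Big).$$
The exponent is explicit, with $\kappa(2)=1$, $\kappa(4)=3/4$ and $\kappa(p)\sim\sqrt{2/p}$. A lower bound shows that it is exact for every $p$. The case $p=2$ lowers the best known additive term from $d_2H$ to $d_2+H$. Larger $p$ improves the leading term polynomially for multi-armed, polynomial and Lipschitz reward classes.

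## 1 INTRODUCTION

In many bandit applications, some observations are much noisier than others. A good regret bound should then scale with the total variance $J=\sum_t\sigma_t^2$ instead of the horizon $T$.

Zhao et al. (2022, Theorem 5.3 and Corollary 5.4) gave such a bound for general function classes. In their model the noise is $R$-sub-Gaussian, and a variance bound is revealed with each reward. Their regret is $\widetilde O(\sqrt{d_2HJ}+\sqrt{Rd_2HT})$. Later work reduced the second term to $d_2H$ (Pacchiano, 2024; Ye et al., 2025).

The coefficient $d_2H$ in the leading term goes back to Russo & Van Roy (2013). It is right for unstructured linear classes, but can be far too large elsewhere. For $D$ independent arms it gives $D\sqrt J$ instead of $\sqrt{DJ}$, and for Lipschitz rewards the bounds above are vacuous. We replace it by a family of coefficients, one for each $p\ge2$.

Our contributions are the following.

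- We prove regret $\widetilde O(\sqrt{d_pH^{\kappa(p)}J}+d_p+H)$ in the model of Zhao et al. (2022), without their sub-Gaussian assumption. One algorithm attains the minimum over any fixed finite set of values of $p$.
- We prove a lower bound that matches the leading term up to logarithmic factors, for every $p\ge2$.
- We build confidence sets by repeatedly replacing a cover of the class with a much smaller family of experts. Each expert guesses where the previous forecasts went wrong.
- We deduce regret $D^{1/2+o(1)}\sqrt J+D^{1+o(1)}$, up to logarithms, for $D$-dimensional spaces of polynomials in a fixed number of variables. We also recover the optimal exponent for Lipschitz bandits.

**Table 1:** Regret for general function classes with revealed variances, up to logarithmic factors.

| Source | Regret | Noise |
|---|---|---|
| Zhao et al. (2022) | $\sqrt{d_2HJ}+\sqrt{Rd_2HT}$ | $R$-sub-Gaussian |
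| Pacchiano (2024) | $\sqrt{d_2HJ}+Rd_2H$ | bounded by $R$ |
| Ye et al. (2025) | $\sqrt{d_2HJ}+d_2H$ | bounded, with logarithmic dependence on $R$ |
| Corollary 5.2 | $\sqrt{d_pH^{\kappa(p)}J}+d_p+H$ | finite variance |
| Theorem 5.5 (lower bound) | $\sqrt{d_pH^{\kappa(p)}J}$ | two-point rewards |

Pacchiano states his bound for a common variance. Ye et al. use a weighted variant of $d_2$.

**Notation.** We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants and $C_p$ denotes constants that depend only on $p$; both may change between lines. The symbol $\widetilde O$ hides $C_p$ and polylogarithmic factors, including powers of $\log H$, but never a power of $H$.

## 2 RELATED WORK

**Variance-dependent regret.** Kirschner & Krause (2018) introduced heteroscedastic bandits. For $D$-dimensional linear classes, the leading term $D\sqrt J$ is attainable with known variances (Zhou & Gu, 2022) and with unknown ones (Zhao et al., 2023). Recent refinements treat fixed action sets (Zhao et al., 2026) and generalized linear models (Kim et al., 2026).

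For general classes, the closest results are those in Table 1. Jia et al. (2024) prove lower bounds of order $\sqrt{d_2J}+d_2$, and upper bounds for few actions when the variance is announced in advance. They, Pacchiano (2024) and Ye et al. (2025) also study unrevealed variances, which we do not.

**Eluder dimensions in other norms.** Liu et al. (2022) introduced the $\ell_1$ version, and Bakhtiari et al. (2025) localized it. Wang et al. (2023) define an $\ell_p$ distributional version. These works use $p=1$ to make the dimension smaller. We take $p>2$, which can increase the dimension but lowers the power of $H$.

**Techniques we build on.** Grouping rounds by variance and intersecting confidence sets is the multi-level idea of Zhao et al. (2022). Our bins are the disjoint subsequences in the proof of Russo & Van Roy (2013, Proposition 3), used here inside the algorithm. Confidence sets centered at online predictions are due to Abbasi-Yadkori et al. (2012).

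Our forecaster is a form of defensive forecasting (Vovk et al., 2005), with truncation in the spirit of Catoni (2012). Experts indexed by lists of corrections come from Ben-David et al. (2009). The lower bound combines the needle argument of Auer et al. (2002) with soft covering (Wyner, 1975). The passage to products in Section 6 follows an idea used for $\ell_p$ regression by Meyer et al. (2022).

## 3 MULTI-SCALE LEARNING FRAMEWORK

### 3.1 Preliminaries

**Function class.** Let $\mathcal F$ be a known class of functions $\mathcal A\to[-1,1]$. Let $N_\alpha$ be its $\alpha$-covering number in the supremum norm.

**Definition 3.1 ($\ell_p$-eluder dimension).** An action $a$ is *$(p,\eta)$-dependent* on $a_1,\dots,a_k$ if, for all $f,g\in\mathcal F$,
$$\sum_{i\le k}|f(a_i)-g(a_i)|^p\le\eta^p\quad\Longrightarrow\quad|f(a)-g(a)|\le\eta .$$
Otherwise it is *$(p,\eta)$-independent* of them. We write $\dim_p(\mathcal F,\gamma)$ for the greatest length of a sequence in which, for one common $\eta\ge\gamma$, each action is $(p,\eta)$-independent of the earlier ones.

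The usual eluder dimension is $\dim_2$, and $\dim_p$ is nondecreasing in $p$.

**Definition 3.2 (The exponent).** For $p\ge2$, set $m_0=0$, $u_0=1$ and
$$m_{i+1}=m_i+\tfrac2p\,u_i,\qquad u_{i+1}=u_i-m_{i+1}.\tag{3.1}$$
Let $K$ be the first index with $u_K\le0$, and define $\kappa=\kappa(p)=m_K$.

With $\theta=\arccos(1-1/p)$, Appendix A.1 shows that
$$\kappa(p)=\frac{2\sin(K\theta)}{\sqrt{2p-1}},\qquad K=\Big\lceil\frac{\pi}{2\theta}-\frac12\Big\rceil ,\tag{3.2}$$
and that $\kappa(p)<1$ for $p>2$. For $p=2,3,4,8$ the values are $1,\ 8/9,\ 3/4,\ 33/64$.

**Bandit model.** In round $t$ the environment presents a set $\mathcal D_t\subseteq\mathcal A$, which may depend on the past. The learner picks $a_t\in\mathcal D_t$. It then sees $r_t=f^*(a_t)+\epsilon_t$ and a number $\sigma_t$. Let $\mathcal H_t$ be the $\sigma$-field of everything determined before $r_t$, including $a_t$ and $\sigma_t$.

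**Assumption 3.3.** We have $f^*\in\mathcal F$, $\mathbb E[\epsilon_t\mid\mathcal H_t]=0$ and $\mathbb E[\epsilon_t^2\mid\mathcal H_t]\le\sigma_t^2$.

Put $J=\sum_{t\le T}\sigma_t^2$ and
$$\mathrm{Regret}(T)=\sum_{t\le T}\Delta_t,\qquad \Delta_t=\max_{a\in\mathcal D_t}f^*(a)-f^*(a_t).$$
As usual, we assume that maxima are attained and that selections are measurable.

For the upper bounds, fix $p\ge2$, $\delta\in(0,1)$, $\gamma\in(0,1]$ and $0<\alpha\le\gamma T^{-1/p}$. Write
$$d_p=\max\{1,\dim_p(\mathcal F,\gamma)\},\qquad H=\max\{1,\log N_\alpha\},$$
$$\iota=\log\frac{2pTH}{\alpha\delta},\qquad\Lambda=(128^pH)^{\kappa/2}.$$
By (3.2), $\Lambda\le e^{C\sqrt p}H^{\kappa/2}$.

### 3.2 The framework

**Existing approach.** Earlier algorithms take a union bound over a cover of $\mathcal F$ and control the total squared error of an estimate. Every confidence width then carries a factor $\sqrt H$.

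**Our approach.** We use the cover only to make preliminary forecasts. Here is the intuition for $p=4$, ignoring logarithms.

Split the informative rounds into about $\sigma^2/\tau^2$ bins of size at most $d_4$, where $\tau$ is an accuracy parameter. A forecaster with $e^W$ experts makes about $W\tau^2/\zeta^2$ errors larger than $\zeta$ in a typical bin. For the cover, $W=H$. So a bin has about $H^{1/2}$ errors above $\tau H^{1/4}$, and its remaining errors have $\ell_4$ norm about $\tau H^{3/8}$.

An expert that guesses the large errors can therefore predict within $\tau H^{3/8}$ at any action that depends on the bin. Such experts have $W=H^{1/2}$. Forecasting with them leaves $H^{1/2-3/4}<1$ errors above $\tau H^{3/8}$ per bin. The width has fallen from $\tau H^{1/2}$ to $\tau H^{3/8}$. For larger $p$ the step can be repeated, and (3.1) tracks the exponents.

**Algorithm 1: Multi-scale learning with optimism**

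1. Let $\Sigma=\{2^l/T:0\le l\le\lceil\frac32\log_2T\rceil\}$ and $\mathcal T=\{200\gamma2^i:0\le i\le\lceil\log_2(1/\gamma)\rceil\}$.
2. For each $(\sigma,\tau)\in\Sigma\times\mathcal T$, start a copy of Algorithm 3 with failure probability $\delta/(|\Sigma||\mathcal T|)$.
3. In round $t$, let $\mathcal C_t$ be the intersection of the current confidence sets. Play $a_t\in\arg\max_{a\in\mathcal D_t}\max_{f\in\mathcal C_t}f(a)$, or any action if $\mathcal C_t$ is empty.
4. Observe $r_t$ and $\sigma_t$. Find the least $\sigma\in\Sigma$ with $\sigma\ge\sigma_t$, and pass the round to all copies with that $\sigma$. If there is none, discard the round.

## 4 WARMUP: NOISE WITH A COMMON VARIANCE BOUND

This section describes one copy. It receives a set of rounds, all with $\sigma_t\le\sigma$. Whether it receives round $t$ is $\mathcal H_t$-measurable. We assume $\tau\ge200\gamma$.

### 4.1 Forecasting with finite variance

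Let $\mathcal E$ be a fixed finite set of experts, and let $\mu>0$. Whether the forecaster is called in round $t$ is $\mathcal H_t$-measurable. At a call, expert $e$ supplies an $\mathcal H_t$-measurable number $x_{t,e}\in[-1,1]$. Put
$$\psi(z)=\operatorname{sign}(z)\min\{1,(|z|/\mu-2)_+\},\qquad b=\frac{\mu}{5(\mu^2+\sigma^2)},$$
and let $\operatorname{clip}$ be the projection onto $[-\frac12,\frac12]$.

**Algorithm 2: Forecaster with accuracy $\mu$**

1. Start with weights $w_e=1/|\mathcal E|$.
2. At a call, output the least $y_t\in[-1,1]$ with $\sum_ew_e\psi(x_{t,e}-y_t)=0$.
3. Multiply each $w_e$ by $1+\psi(x_{t,e}-y_t)\operatorname{clip}(b(r_t-y_t))$.

The root exists by the intermediate value theorem. Call an expert *accurate* if $|x_{t,e}-f^*(a_t)|\le\mu$ at every call.

**Lemma 4.1.** With probability at least $1-\delta'$, the following holds. If some expert is accurate, then the number of calls with $|y_t-f^*(a_t)|>4\mu$ is at most
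$$10(1+\sigma^2/\mu^2)\log(|\mathcal E|^2/\delta').$$

### 4.2 Confidence sets from corrected forecasts

We use the scales $\zeta_j=8^j\tau$ for $j\ge-k_0$, where $k_0$ is the least integer with $8^{k_0}\ge2(2T)^{1/p}$. Our conditions on $\alpha$ and $\tau$ give $\zeta_{-k_0}\ge8\alpha$.

**Error budgets.** Set $V_j=64^{-j}H$ for $-k_0\le j\le0$. For $k=0,1,2,\dots$, let $h(k)$ be the least $j\in\{-k_0,\dots,k\}$ that violates
$$1\le V_j\le(8^{k-j}/16)^p.\tag{4.1}$$
It exists because $j=k$ violates (4.1). If $V_{h(k)}<1$, stop and set $G=k$. Otherwise set
$$V_{k+1}=64^{-(k+1)}\min\{H,V_{h(k)}\}.\tag{4.2}$$

**Lemma 4.2.** The recursion stops, and $8^G\le\Lambda$.

The number of scales is $n=G+k_0+1\le C\sqrt p\,\iota$. For a large absolute constant $C_0$, put
$$U_j=\frac{\max\{V_j,1\}}{4n},\qquad M=\big\lceil C_0n^2\iota\,(1+\sigma^2/\tau^2)\big\rceil .$$
The algorithm keeps bins $B_{k,i}$ of rounds, with *level* $k\in\{0,\dots,G\}$ and index $i\in[M]$. A round $s$ in a bin $B$ of level $k$ carries forecasts $y_{s,j}$ for all $j\le k$. For such $j$, define
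$$\operatorname{miss}_j(f,B)=\#\{s\in B:|f(a_s)-y_{s,j}|>\zeta_j\}.$$

**Algorithm 3: Confidence sets for one pair $(\sigma,\tau)$**

Start with empty bins and $\mathcal C=\mathcal F$. For each $-k_0\le j\le G$, keep a forecaster with accuracy $\mu=\zeta_j/8$ and the experts described below. On receiving round $t$:

1. Find the lexicographically first $(k,i)$ such that $a_t$ is $(p,\zeta_k)$-independent of the actions in $B_{k,i}$. If there is none, call the round *settled* and do nothing more.
2. Otherwise call the round *open*. Call and update all forecasters $j\le k$, obtaining $y_{t,j}$.
3. Store $t$ in $B_{k,i}$ if $|r_t-y_{t,j}|\le\frac34\zeta_j$ for every $j\le k$ with $\zeta_j\ge8\sigma$.
4. Set
$$\mathcal C=\Big\{f\in\mathcal F:\ \sum_{i\le M}\operatorname{miss}_j(f,B_{G,i})\le\frac{MU_j}{n}\ \text{ for all }j\Big\}.$$

**Experts.** If $j\le0$, or if $j\ge1$ and $V_{h(j-1)}\ge H$, the experts of forecaster $j$ are the members of a minimal $\alpha$-cover.

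Otherwise write $j=k+1$ and $h=h(k)$. An expert then consists of an index $i\le\min\{M,T+1\}$ and a list of at most $U_h$ *corrections* $(s,z)$, with distinct $s\in[T]$ and $z\in\alpha\mathbb Z\cap[-1,1]$. It sets $\tilde y_s=z$ if $(s,z)$ is listed, and $\tilde y_s=y_{s,h}$ otherwise. At a call, it takes the current bin $B=B_{k,i}$ and selects $g\in\mathcal F$ with
$$\operatorname{miss}_{j'}(g,B)\le U_{j'}\ \text{ for all }j'<h,\qquad|g(a_s)-\tilde y_s|\le\zeta_h\ \text{ for all }s\in B.\tag{4.3}$$
It predicts $g(a_t)$, or $0$ if there is no such $g$.

**Theorem 4.3 (Confidence sets).** With probability at least $1-\delta$, all of the following hold.

1. At all times, $f^*\in\mathcal C$.
2. In every settled round, $|f(a_t)-f^*(a_t)|\le\Lambda\tau$ for all $f\in\mathcal C$.
3. The number of open rounds is at most $Cp^{3/2}\iota^4\big[d_p(1+\sigma^2/\tau^2)+H\big]$.

## 5 GENERAL RESULTS FOR HETEROSCEDASTIC NOISE

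### 5.1 Regret upper bounds

**Theorem 5.1 (Variance-dependent regret).** Under Assumption 3.3, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le e^{C\sqrt p}\Big(\iota^{5/2}\sqrt{d_pH^{\kappa(p)}J}+\iota^5(d_p+H)+\gamma TH^{\kappa(p)/2}\Big).$$
The algorithm needs neither $d_p$ nor $J$ as input.

**Corollary 5.2.** Take $\gamma=1/T$ and $\alpha=T^{-2}$. Let $\mathcal P\subset[2,\infty)$ be a fixed finite set. Run the copies for all $p\in\mathcal P$, with $\delta/|\mathcal P|$ in place of $\delta$, and intersect all their confidence sets. With probability at least $1-\delta$,
$$\mathrm{Regret}(T)=\widetilde O\Big(\min_{p\in\mathcal P}\Big\{\sqrt{d_pH^{\kappa(p)}J}+d_p\Big\}+H\Big).$$

**Remark 5.3.** These are the scales used in Corollary 5.4 of Zhao et al. (2022), which assumes $R=\Omega(1)$. Regret is at most $2T$, and $\min\{2T,d_2+H\}\le2\sqrt{d_2HT}$. Hence the case $p=2$ implies their bound up to logarithmic factors. It also replaces the additive term $d_2H$ of Ye et al. (2025) by $d_2+H$.

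**Remark 5.4.** The leading term improves whenever $d_p\ll d_2H^{1-\kappa(p)}$ for some $p$. For example, $d_4\ll d_2H^{1/4}$ suffices. No improvement of the leading term is possible for every class, as the case $p=2$ of the next theorem shows.

### 5.2 A matching lower bound

**Theorem 5.5 (The exponent is exact).** Fix $p\ge2$. Let $1\le H\le d$ be real numbers, let $T\ge\max\{2,dH^{\kappa(p)}\}$, and let $\sigma\in(0,1]$. There are a finite class $\mathcal F$ and a distribution of i.i.d. decision sets with the following properties.

1. We have $\log|\mathcal F|\le C_p(H+\log T)$, and $\dim_p(\mathcal F,\gamma)\le C_p\,d\log T$ for every $\gamma>0$.
2. Let rewards take values in $\{-\sigma,\sigma\}$ and let $\sigma_t=\sigma$, so that $J=\sigma^2T$. For every algorithm there is $f^*\in\mathcal F$ such that, with probability at least $1/2$,
$$\mathrm{Regret}(T)\ge\tfrac1{32}\sqrt{d\,H^{\kappa(p)}J}.$$

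**Remark 5.6.** Interpolating between exponent $1$ at $p=2$ and exponent $0$ at $p=\infty$ would suggest $2/p$. Theorem 5.5 rules this out for every $p>2$, because then $\kappa(p)\ge m_2>2/p$.

## 6 TIGHTER BOUNDS FOR STRUCTURED CLASSES

Let $D_k$ be the dimension of the linear span of all products of $k$ members of $\mathcal F$. Linear bandit algorithms give the leading term $D_1\sqrt J$. This can be improved when $D_k$ grows slowly.

**Corollary 6.1 (Linear classes with few products).** Take $p=2k$ for an integer $k\ge1$. With probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le e^{C\sqrt k}\log^C\!\Big(\frac{3TD_1D_k}{\delta}\Big)\Big(\sqrt{D_kD_1^{\kappa(2k)}J}+D_k+D_1\Big).$$

**Remark 6.2.** For $D$ arms, $D_k\le D$. For polynomials of degree at most $r$ in a fixed number $s$ of variables, on any domain, $D_k\le k^sD$ with $D=\binom{r+s}{s}$. In both cases, taking $k=\lceil\log D\rceil$ gives regret $D^{1/2+o(1)}\sqrt J+D^{1+o(1)}$ up to logarithms. This holds for adaptively chosen decision sets. The earlier bounds in Table 1 give the leading term $D\sqrt J$.

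**Corollary 6.3 (Lipschitz rewards).** Fix $s$, and let $\mathcal F$ be the class of functions $[0,1]^s\to[-1,1]$ that are 1-Lipschitz in the supremum metric. Suppose $\sigma_t\le1$. For suitable parameters, with probability at least $1-1/T$,
$$\mathrm{Regret}(T)\le T^{(s+1)/(s+2)}e^{O(\sqrt{\log T})}.$$

**Remark 6.4.** This exponent of $T$ is known and optimal (Kleinberg et al., 2008). What is new is that it follows from a general eluder-type bound.

## 7 CONCLUSION AND FUTURE WORK

We determined, for every $p\ge2$, the power of the log-covering number that must accompany the $\ell_p$-eluder dimension in variance-dependent regret. Our algorithm enumerates exponentially many experts, whereas that of Zhao et al. (2022) is oracle efficient. It also has larger logarithmic factors, and it uses the revealed variances. We do not know whether the same rates can be reached efficiently, or whether the factor $e^{C\sqrt p}$ is necessary.

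## A PROOFS FROM SECTIONS 3 AND 4

### A.1 The exponent

We have $2/p=4\sin^2(\theta/2)$ and $\tan(\theta/2)=(2p-1)^{-1/2}$. The sum-to-product identities show that
$$m_i=2\tan(\theta/2)\sin(i\theta),\qquad u_i=\frac{\cos((i+\frac12)\theta)}{\cos(\theta/2)}$$
solve (3.1). This proves (3.2). Since $|K\theta-\pi/2|\le\theta/2$, it also gives $\kappa(p)\sim\sqrt{2/p}$.

By (3.1),
$$0=m_0<\dots<m_K,\qquad1=u_0>\dots>u_{K-1}>0\ge u_K.$$
If $p>2$, then $K\ge2$ and $m_K<m_{K-1}+u_{K-1}=u_{K-2}\le1$.

### A.2 Proof of Lemma 4.1

The weights stay positive. By the choice of $y_t$, their sum stays equal to $1$.

Fix $e$ and a call with $|x_{t,e}-f^*(a_t)|\le\mu$. Write $s_t=\psi(x_{t,e}-y_t)$ and $Z=\operatorname{clip}(b(r_t-y_t))$. Suppose $s_t>0$. Then $x_{t,e}-y_t>2\mu$, so $f^*(a_t)-y_t>\mu$. Hence $Z\ge Z_0:=\operatorname{clip}(X)$, where $X=b(\mu+\epsilon_t)$.

We have $Z_0\ge X-X^2/2$ and $Z_0^2\le X^2$. Also $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le\frac12$. Therefore
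$$\mathbb E\big[(1+s_tZ)^{-1}\mid\mathcal H_t\big]\le1-s_t\big(b\mu-\tfrac52b^2(\mu^2+\sigma^2)\big)=1-\nu s_t,\qquad\nu=\frac{\mu^2}{10(\mu^2+\sigma^2)}.$$
By symmetry, the bound $1-\nu|s_t|$ holds for either sign of $s_t$.

Thus $\exp(\nu\sum_t|s_t|)/(|\mathcal E|w_e)$, stopped before the first call at which $e$ errs by more than $\mu$, is a nonnegative supermartingale starting at $1$. Apply Ville's inequality and a union bound over $e$, and use $w_e\le1$. With probability at least $1-\delta'$, every accurate expert satisfies
$$\nu\sum_t|s_t|\le\log(|\mathcal E|^2/\delta').$$
If $|y_t-f^*(a_t)|>4\mu$, an accurate expert has $|x_{t,e}-y_t|>3\mu$, and so $|s_t|=1$. ∎

### A.3 Proof of Lemma 4.2

Put $c=2/p\le1$ and $L=\log(128^pH)$. Whenever $V_k$ is defined, let $x_k=k\log64$ and $z_k=\log(128^pV_k)$. We always have $x_k+z_k\le L$.

Let $k\ge1$ and $h=h(k-1)$. The recursion did not stop at $k-1$, so $V_h>(8^{k-h}/128)^p$. Together with (4.2), this gives
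$$x_k<x_h+cz_h,\qquad x_k+z_k\le z_h.\tag{A.1}$$
For $0\le i\le K$, define $\phi_i(k)=u_ix_k+m_i(x_k+z_k)$. We show by downward induction on $i$ that $\phi_i(k)\le\kappa L$ for every $k\ge0$ at which $V_k$ is defined.

For $i=K$, this follows from $u_K\le0\le x_k$ and $m_K=\kappa$.

Now let $i<K$, so that $u_i>0$. If $x_k\le cL$, then
$$\phi_i(k)\le(cu_i+m_i)L=m_{i+1}L\le\kappa L.$$
If $x_k>cL$, then $k\ge1$, and (A.1) gives $cL<x_h+cz_h\le(1-c)x_h+cL$. Hence $h>0$. By (A.1), (3.1) and the induction hypothesis,
$$\phi_i(k)\le u_i(x_h+cz_h)+m_iz_h=\phi_{i+1}(h)\le\kappa L.$$
Finally, $\phi_0(k)=x_k$. So every index reached by the recursion satisfies $8^k\le e^{\kappa L/2}=\Lambda$. ∎

### A.4 Proof of Theorem 4.3

**Lemma A.1.** Let $B$ be a bin of level $k$ at any time, and let $h=h(k)$. Suppose that $f,g\in\mathcal F$ satisfy $|f(a_s)-g(a_s)|\le2\zeta_h$ for all $s\in B$, and that
$$\operatorname{miss}_j(f,B)+\operatorname{miss}_j(g,B)\le2U_j\quad\text{for all }j<h.$$
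Then $|f(a)-g(a)|\le\zeta_k$ for every action $a$ that is $(p,\zeta_k)$-dependent on $B$.

*Proof.* For $s\in B$, the difference $|f(a_s)-g(a_s)|$ is either at most $2\zeta_{-k_0}$, or lies in $(2\zeta_j,16\zeta_j]$ for some $j<h$. In the second case, $f$ or $g$ has a miss at scale $j$ in round $s$.

For $j<h$, (4.1) holds. So $2U_j=V_j/(2n)$ and $V_j(16\zeta_j)^p\le\zeta_k^p$. Hence
$$\sum_{s\in B}|f(a_s)-g(a_s)|^p\le T(2\zeta_{-k_0})^p+\sum_{j<h}\frac{V_j}{2n}(16\zeta_j)^p\le\frac{\tau^p}2+\frac{\zeta_k^p}2\le\zeta_k^p.$$
Now apply Definition 3.1. ∎

We also use a standard inequality. If $I_t$ are adapted indicators with conditional means $\pi_t$, then $\exp(\sum I_t-(e-1)\sum\pi_t)$ is a supermartingale. So, with probability at least $1-\delta'$,
$$\sum_tI_t\le2\sum_t\pi_t+\log(1/\delta').\tag{A.2}$$

**Step 1: The good event.** Let $\delta'=\delta/(2n+1)$, so that $\log(1/\delta')\le C\iota$. Say that forecaster $j$ *errs* at a call if $|y_{t,j}-f^*(a_t)|>\zeta_j/2$, and let $E_j$ be its number of errors. Call $j$ *coarse* if $\zeta_j\ge8\sigma$.

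We work on the event where the conclusion of Lemma 4.1 holds for all $n$ forecasters, and (A.2) holds for the following indicators:

- for each coarse $j$, that forecaster $j$ errs in round $t$ and $|\epsilon_t|>\zeta_j/4$;
- that round $t$ is open and $|\epsilon_t|>2\sigma$.

Routing, expert predictions and forecasts in round $t$ are all $\mathcal H_t$-measurable. So these results apply, and the event has probability at least $1-\delta$.

**Step 2: An accurate expert implies few misses.** Let $W_j=64^jV_j$, which lies in $[1,H]$. A forecaster that uses the cover has $W_j=H$ and at most $e^H$ experts. One that uses corrections has $W_j=V_h\ge1$ and at most $(4T/\alpha)^{1+U_h}$ experts. In both cases $\log|\mathcal E|\le2\iota W_j$.

Suppose forecaster $j$ has an accurate expert. Lemma 4.1 gives
$$E_j\le C\iota W_j(1+\sigma^2/\zeta_j^2).\tag{A.3}$$
Let $Q_j$ be the final value of $\sum_B\operatorname{miss}_j(f^*,B)$, summed over all bins of level at least $j$.

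If $j$ is not coarse, then $Q_j\le E_j\le C\iota W_j\sigma^2/\zeta_j^2$.

If $j$ is coarse, a round counted by $Q_j$ passed the storage test although $|y_{t,j}-f^*(a_t)|>\zeta_j$. So $|\epsilon_t|>\zeta_j/4$ in that round. Chebyshev's inequality and (A.2) give $Q_j\le32E_j\sigma^2/\zeta_j^2+\log(1/\delta')$, where $E_j\le C\iota W_j$.

Since $W_j/\zeta_j^2=V_j/\tau^2$, both cases yield
$$Q_j\le C\iota\,(1+V_j\sigma^2/\tau^2)\le MU_j/n.\tag{A.4}$$
The constant $C$ here does not depend on $M$, so the last inequality holds once $C_0$ is large enough.

**Step 3: Every forecaster has an accurate expert.** We use induction on $j$. If forecaster $j$ uses the cover, the claim follows from $\alpha\le\zeta_j/8$.

Otherwise write $j=k+1$ and $h=h(k)$. By induction, (A.4) holds at all scales $j'\le k$. So, at the end of the run,
$$\sum_{i\le M}\sum_{j'\le k}\frac{\operatorname{miss}_{j'}(f^*,B_{k,i})}{U_{j'}}\le M.$$
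Some bin $B_{k,i}$ therefore has $\operatorname{miss}_{j'}(f^*,B_{k,i})\le U_{j'}$ for all $j'\le k$. Bins only grow, so this also holds at all earlier times. We may take $i\le T+1$: if $M>T+1$, one of the first $T+1$ bins stays empty.

Consider the expert that names this bin and lists exactly the rounds in it where $f^*$ has a miss at scale $h$. For each such round $s$, it uses a value $z$ within $\alpha\le\zeta_h$ of $f^*(a_s)$. For this expert, $f^*$ always satisfies (4.3). So the expert always finds some $g$, and the pair $(f^*,g)$ meets the hypotheses of Lemma A.1.

Forecaster $k+1$ is called only if $a_t$ is $(p,\zeta_k)$-dependent on every bin of level $k$. Hence $|g(a_t)-f^*(a_t)|\le\zeta_k=\zeta_{k+1}/8$, and the expert is accurate. Choosing it in hindsight is allowed, because Lemma 4.1 covers all experts at once.

Thus (A.3) and (A.4) hold for every $j$. In particular, claim 1 holds.

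**Step 4: Settled rounds.** Let $f\in\mathcal C$ in a settled round. Since $f^*\in\mathcal C$ too, averaging as in Step 3 gives a bin $B$ of level $G$ with
$$\operatorname{miss}_j(f,B)+\operatorname{miss}_j(f^*,B)\le2U_j\quad\text{for all }j.$$
For $h=h(G)$ we have $V_h<1$, so $2U_h<1$. Neither function has a miss at scale $h$, and so $|f-f^*|\le2\zeta_h$ on $B$. Lemmas A.1 and 4.2 give $|f(a_t)-f^*(a_t)|\le\zeta_G\le\Lambda\tau$. This is claim 2.

**Step 5: Open rounds.** Let $N$ be their number. A bin of level $k$ is a $(p,\zeta_k)$-independent sequence with $\zeta_k\ge\gamma$. So at most $nMd_p$ rounds are stored.

If an open round is not stored, then a coarse forecaster errs or $|\epsilon_t|>2\sigma$. By (A.3), the first happens at most $Cn\iota H$ times. By Chebyshev's inequality and (A.2), the second happens at most $N/2+\log(1/\delta')$ times. Hence
$$N\le2nMd_p+Cn\iota H.$$
Claim 3 follows from $n\le C\sqrt p\,\iota$. ∎

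## B PROOFS FROM SECTION 5

### B.1 Proofs of Theorem 5.1 and Corollary 5.2

We have $|\Sigma|,|\mathcal T|\le C\iota$. So dividing $\delta$ among the copies changes $\iota$ by at most a constant factor. With probability at least $1-\delta$, Theorem 4.3 holds for all copies. Then $f^*\in\mathcal C_t$ for all $t$, and optimism gives
$$\Delta_t\le\max_{f\in\mathcal C_t}f(a_t)-f^*(a_t).$$

A discarded round has $\sigma_t^2>T$. There are at most $\min\{T,J/T\}\le\sqrt J$ such rounds, and they contribute at most $2\sqrt J$.

Fix $\sigma\in\Sigma$, and let $T_\sigma$ be the number of rounds assigned to it. For $200\gamma\Lambda\le x\le2$, choose $\tau\in\mathcal T$ with $\Lambda\tau\le x\le2\Lambda\tau$. Each of these rounds with $\Delta_t>x$ is open in the copy $(\sigma,\tau)$. With $\Gamma=Cp^{3/2}\iota^4$, their number is at most
$$\Gamma(d_p+H)+\min\{T_\sigma,\ 4\Gamma d_p\Lambda^2\sigma^2/x^2\}.$$
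Integrate over $x$, using $\int_0^\infty\min\{a,b/x^2\}\,dx=2\sqrt{ab}$. The rounds assigned to $\sigma$ contribute at most
$$200\gamma\Lambda T_\sigma+2\Gamma(d_p+H)+4\Lambda\sigma\sqrt{\Gamma d_pT_\sigma}.$$
By construction, $\sum_\sigma\sigma^2T_\sigma\le4J+1$. The Cauchy–Schwarz inequality now gives
$$\mathrm{Regret}(T)\le200\gamma\Lambda T+2|\Sigma|\Gamma(d_p+H)+4\Lambda\sqrt{|\Sigma|\Gamma d_p(4J+1)}+2\sqrt J.$$
The theorem follows from $\Lambda\le e^{C\sqrt p}H^{\kappa/2}$ and $\sqrt{d_pH^\kappa}\le d_p+H$.

For the corollary, note that $\gamma TH^{\kappa/2}\le H$. The proof used only that $\mathcal C_t$ contains $f^*$ and lies inside each copy's confidence set. So the bounds for all $p\in\mathcal P$ hold together. ∎

### B.2 Proof of Theorem 5.5

By scaling, we may take $\sigma=1$. The class will consist of needle functions with several layers of small perturbations added. Each layer identifies the preceding ones from noiseless values, which keeps $\dim_p$ small. Random signs make the layers nearly invisible in noisy rewards. Apart from Definition 3.2, the notation in this proof is local.

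**Step 1: Construction.** Put $A=\lceil4dH^\kappa\rceil$, $\rho=A^{-1}(100K^2T)^{-2}$, $N_0=\lceil1/\rho\rceil$ and
$$\lambda_i=\frac{8^{-i}}4\sqrt{\frac{dH^{m_{K-i}}}T}\qquad(0\le i\le K).$$
For $1\le i\le K$, put
$$q_i=\frac{H^{u_{K-i}}}{2d},\qquad b_i=\lceil200Kq_iT\rceil,\qquad N_i=\big\lceil e^{2\lambda_i^2b_i}/\rho\big\rceil.$$
Then $\lambda_0\le\frac14$, $\lambda_i\le\lambda_{i-1}/8$ and $\frac1{2T}\le\frac1{2d}\le q_1\le\dots\le q_K\le\frac12$. The recursion (3.1) gives
$$(\lambda_{i-1}/\lambda_i)^p=2\cdot8^p\,dq_i,\qquad\lambda_i^2b_i\le C_p\,d\,q_{\min\{i+1,K\}}.\tag{B.1}$$

Take $A$ rooted trees, with the roots at depth $-1$. For $0\le i\le K$, each node at depth $i-1$ has $N_i$ children. Define $o(i)=i-1$ for $1\le i<K$, and $o(K)=K$. By (B.1) and $A\le5T$,
$$\log\#\{\text{nodes at depth }o(i)\}\le C_p(\log T+dq_i).\tag{B.2}$$
In particular, the logarithm of the number of leaves is at most $C_p(\log T+H)$.

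Let $X=\lceil C_p\rho^{-2}(H+\log T)\rceil$ with $C_p$ large. The action set is $[X]\times[A]$, and we call the second coordinate the *arm*. Note that $\log(XA)\le C_p\log T$. The decision set is $\mathcal D_t=\{x_t\}\times[A]$, with $x_t$ independent and uniform.

Draw the following variables independently, for every action $a$:

- a uniform sign $s_v(a)$ for each node $v$ of depth at least $1$;
- a *flag* $\chi_v(a)\sim\mathrm{Bernoulli}(q_i)$ for each $i\in[K]$ and each node $v$ of depth $o(i)$.

Let $v$ be a node in tree $j$, and write $v_i$ for its ancestor at depth $i$, counting $v$ as its own ancestor. Its *digits* are
$$\omega_0^v(x,j')=\mathbb 1\{j'=j\},\qquad\omega_i^v(a)=s_{v_i}(a)\,\chi_{v_{o(i)}}(a)\quad(1\le i\le\text{depth of }v).$$
The class consists of the functions $f_v=\sum_{i=0}^K\lambda_i\omega_i^v$, where $v$ is a leaf. They are bounded by $\frac12$. If $i$ is the first digit in which two leaves $v,w$ differ at $a$, then
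$$\lambda_i/2\le|f_v(a)-f_w(a)|\le3\lambda_i.\tag{B.3}$$

**Step 2: Fixing the signs and flags.** Let $n=\lceil C_p'd\log T\rceil$ with $C_p'$ large. We claim that the following two properties hold together with positive probability.

**(P1)** Let $(\varphi_v)$ be either the family $\omega_i^v$ indexed by the nodes at depth $i$, or the family $\chi_v-q_i$ indexed by the nodes at depth $o(i)$, for any $i\in[K]$. For all $v\ne w$ and every arm $j$,
$$\Big|\frac1X\sum_x\varphi_v(x,j)\varphi_w(x,j)\Big|\le\rho.$$

**(P2)** Take any $l\in[K]$, any set $S$ of $n$ actions, and any acyclic graph with $n$ edges on the nodes at depth $o(l)$. Then some edge $\{v,w\}$ has $\chi_v\ne\chi_w$ on more than $q_ln/2$ actions of $S$.

In (P1), the summands are independent, centered and bounded by $1$. By Hoeffding's inequality and a union bound, (P1) fails with probability less than $\frac12$.

For (P2), fix $S$ and the graph, and expose the flags outward from one vertex of each component. Given an exposed endpoint, the other endpoint of an edge disagrees with it independently at each action, with probability at least $q_l$. By Chernoff's bound, the probability that every edge has at most $q_ln/2$ disagreements is at most $e^{-q_ln^2/8}$.

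By (B.2), there are at most $\exp(C_pn(\log T+dq_l))$ choices of $S$ and the graph. Since $dq_l\ge\frac12$, a large $C_p'$ makes the total failure probability less than $\frac12$. By (B.1), we may also assume that
$$(6\lambda_{l-1}/\lambda_l)^p\le q_ln/2\quad\text{for all }l\in[K].\tag{B.4}$$
Fix signs and flags satisfying (P1) and (P2).

**Step 3: The eluder dimension.** Consider any $(p,\eta)$-independent sequence, with a witnessing pair of leaves for each action. At the cost of a factor $K+1$ in length, we may assume that every pair first differs in the same digit $i$ at its own action. By (B.3), $\eta<3\lambda_i$.

By (B.3) again, each pair differs in one of the digits $0,\dots,i$ at fewer than $6^p$ earlier actions. Color the positions greedily with $\lceil6^p\rceil+1$ colors, and keep the largest color class. In it, each pair agrees in digits $0,\dots,i$ at all earlier actions and disagrees at its own action. In particular, the actions are distinct.

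Suppose this subsequence has at least $2n$ elements, and keep the first $2n$. Let $l=\min\{i+1,K\}$, so that $o(l)\ge i$. Replace each leaf by its ancestor at depth $o(l)$, which determines digits $0,\dots,i$.

The resulting pairs form an acyclic graph without loops or repeated edges. Indeed, consider the earliest edge of a cycle. At its action, all other edges of the cycle agree in digits $0,\dots,i$. So this edge would agree there too, a contradiction.

Let $S$ be the first $n$ actions, and take any one of the last $n$ pairs. Wherever its two ancestors have different flags, the two leaves differ in digit $l$. Their values there differ by at least $\lambda_l/2$. So the number of such actions in $S$ is at most $(6\lambda_i/\lambda_l)^p$. Since $i\in\{l-1,l\}$, this is at most $q_ln/2$ by (B.4), contradicting (P2).

Thus every independent sequence has length at most $2n(K+1)(\lceil6^p\rceil+1)\le C_pd\log T$. This proves part 1.

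**Step 4: Each layer is nearly invisible.** Fix an algorithm, and include its random seed in the transcript. For a node $v$, call layer $l\ge1$ *live* in round $t$ if $\sum_{s<t}\chi_{v_{o(l)}}(a_s)<b_l$. Let $P_v$ be the law of the transcript when $r_t\in\{-1,1\}$ has conditional mean
$$\lambda_0\omega_0^v(a_t)+\sum_{1\le l\le\text{depth of }v}\lambda_l\,\omega_l^v(a_t)\,\mathbb 1\{l\text{ is live}\}.$$

Fix a node $u$ at depth $i-1$. For each child $v$, let $L_t(v)$ be the likelihood ratio of $P_v$ to $P_u$ after $t$ rounds. Let $\bar L_t$ be its average over the children. Expectations in this step are under $P_u$.

If $i=0$, then $L_t(v)=1$. If $i\ge1$, let $\mu_t$ be the conditional mean of $r_t$ under $P_u$. Then
$$L_t(v)=L_{t-1}(v)\big(1+\beta_t(v)Y_t\big),$$
where
$$Y_t=\frac{r_t}{1+\mu_tr_t},\qquad\beta_t(v)=\lambda_i\,\omega_i^v(a_t)\,\mathbb 1\{i\text{ is live}\}.$$
The variable $Y_t$ has conditional mean $0$ and conditional variance at most $2$. Hence $L_t(v)^2\exp(-2\sum_{s\le t}\beta_s(v)^2)$ is a supermartingale. Also $\sum_t\beta_t(v)^2\le\lambda_i^2b_i$. Therefore $\mathbb EL_t(v)^2\le\rho N_i$, and this holds for $i=0$ too.

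Let $0\le w_v\le L_{t-1}(v)/N_i$ be weights on the children that are determined before $x_t$ is drawn. Let $(\varphi_v)$ be a family from (P1) indexed by depth $i$. Bounding the term of the chosen arm by the sum over all arms gives
$$\mathbb E\Big(\sum_vw_v\varphi_v(a_t)\Big)^2\le A\,\mathbb E\Big[\rho\Big(\sum_vw_v\Big)^2+\sum_vw_v^2\Big]\le2A\rho\,\mathbb E\bar L_{t-1}^2.\tag{B.5}$$
The last step uses $\mathbb E\sum_vw_v^2\le\rho$ and $\mathbb E\bar L_{t-1}^2\ge1$.

Apply (B.5) to the increments of the martingale $\bar L_t$. This gives $\mathbb E\bar L_t^2\le(1+A\rho)\,\mathbb E\bar L_{t-1}^2$, and so $\mathbb E\bar L_t^2\le1+2AT\rho\le2$ for all $t\le T$. Consequently
$$\mathrm{TV}\Big(\frac1{N_i}\sum_vP_v,\ P_u\Big)\le\sqrt{AT\rho}\le\frac1{100K^2}.$$
The distance is zero for $i=0$. Summing over depths shows that, for every node $u$,
$$\mathrm{TV}\big(\text{average of }P_v\text{ over the leaves below }u,\ P_u\big)\le\frac1{100K}.\tag{B.6}$$

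**Step 5: The layers usually stay live.** Fix $l\in[K]$ and a node $u$ at depth $o(l)-1$. Apply (B.5) with $\varphi_v=\chi_v-q_l$ and $w_v=L_{t-1}(v)/N_{o(l)}$. By the Cauchy–Schwarz inequality,
$$\frac1{N_{o(l)}}\sum_{v\text{ child of }u}\mathbb E_{P_v}\chi_v(a_t)\le q_l+\sqrt{4A\rho}\le2q_l.$$
By Markov's inequality, the event $\sum_t\chi_v(a_t)\ge b_l$ has $P_v$-probability at most $1/(100K)$, on average over the nodes $v$ at depth $o(l)$.

Now use (B.6) and a union bound over $l$. For a uniformly random leaf $v$, the $P_v$-probability that some layer ceases to be live is at most $2/100$ on average. While all layers are live, $P_v$ coincides with the true environment with $f^*=f_v$.

Draw a uniform leaf, and let $j$ be the index of its tree. By the preceding paragraph and (B.6) at the roots, the true joint law of $j$ and the transcript is within $3/100$, in total variation, of their law in the *needle model*. In that model, $j$ is uniform, arm $j$ has mean $\lambda_0$, and all other arms have mean $0$.

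**Step 6: Regret.** Let $T_j$ be the number of plays of arm $j$. Let $P_\emptyset$ be the law when all means are zero. The KL divergence of $P_\emptyset$ with respect to the needle law with arm $j$ is at most $\lambda_0^2\,\mathbb E_\emptyset T_j$. By the inequalities of Pinsker and Jensen, the needle model satisfies
$$\frac{\mathbb ET_j}T\le\frac1A+\sqrt{\frac{\lambda_0^2T}{2A}}\le\frac14+\frac1{\sqrt{128}}<0.34.$$
In the true model, therefore, $\mathbb ET_j\le0.37\,T$. So $T_j\le3T/4$ with probability at least $\frac12$.

Each play of another arm costs at least $\lambda_0-2\sum_{i\ge1}\lambda_i\ge\lambda_0/2$. On this event,
$$\mathrm{Regret}(T)\ge\frac{\lambda_0T}8=\frac1{32}\sqrt{dH^\kappa T}.$$
The probability is an average over leaves, so some leaf attains it. ∎

## C PROOFS FROM SECTION 6

**Proof of Corollary 6.1.** We use the linear bound of Russo & Van Roy (2013): a $D$-dimensional linear class whose parameters and features have Euclidean norms at most $S$ and $S'$ satisfies $\dim_2(\cdot,\eta)\le CD\log(2+SS'/\eta)$.

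Let $\mathcal G$ be the unit ball, in the supremum norm, of the span of the $k$-fold products. In an Auerbach basis of this span, its parameters and features have Euclidean norm at most $\sqrt{D_k}$.

For $f,g\in\mathcal F$, both $((f-g)/2)^k$ and $0$ belong to $\mathcal G$. Hence a $(2k,\eta)$-independent sequence for $\mathcal F$ is $(2,(\eta/2)^k)$-independent for $\mathcal G$. This gives
$$\dim_{2k}(\mathcal F,1/T)\le CkD_k\log(3TD_k).$$
A volume argument gives $\log N_\alpha\le CD_1\log(3/\alpha)$. Apply Theorem 5.1 with $\gamma=1/T$ and $\alpha=T^{-2}$. ∎

**Proof of Corollary 6.3.** Partition $[0,1]^s$ into cubes of side at most $\gamma/(4p)$. If $|f(a)-g(a)|>\eta\ge\gamma$, then throughout the cube containing $a$,
$$|f-g|^p>\eta^p\big(1-\tfrac1{2p}\big)^p\ge\eta^p/2.$$
So an independent sequence has at most two points in each cube, and $\dim_p(\mathcal F,\gamma)\le2\lceil4p/\gamma\rceil^s$. Piecewise constant approximation gives $\log N_\alpha\le(C/\alpha)^s\log(C/\alpha)$.

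Take $p=\max\{2,\log T\}$, $\gamma=T^{-1/(s+2)}$ and $\alpha=\gamma/e\le\gamma T^{-1/p}$. By (3.2), both $H^{\kappa(p)}$ and $e^{C\sqrt p}$ are $e^{O(\sqrt{\log T})}$. Since $J\le T$, Theorem 5.1 gives
$$\mathrm{Regret}(T)\le e^{O(\sqrt{\log T})}\big(\sqrt{\gamma^{-s}T}+\gamma^{-s}+\gamma T\big)\le T^{(s+1)/(s+2)}e^{O(\sqrt{\log T})}.\qquad∎$$
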